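# A Short Proof of the Error Bound for Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming comes with a guarantee, due to de Farias and Van Roy, that compares its error with the best error the basis functions allow in a norm weighted by a Lyapunov function. We prove this guarantee in a few lines, with the original hypotheses and constant. Earlier proofs estimate how far a good approximation violates the constraints, and then how a shift repairs the violation. We observe instead that an entire band of functions below the optimal cost-to-go function is feasible, and that the span of the basis functions meets this band. The only fact about dynamic programming that we assume is Bellman's equation.

## 1 Introduction

Dynamic programming reduces a stochastic control problem to the computation of its optimal cost-to-go function $J^*$. When there are too many states to tabulate $J^*$, one can look for a substitute in the span of a few basis functions. Schweitzer and Seidmann [7] proposed choosing it by linear programming. The central guarantee for this method is the error bound of de Farias and Van Roy [3, Theorem 4.2; Theorem 3 in the journal version]. Their proof passes through four lemmas and a concluding chain of norm estimates.

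This paper gives a simpler proof. Its contributions are the following:

- We obtain both the feasibility of a comparison point and the bound on its error from one pair of inequalities. No Bellman residual is estimated.
- We show that one of the estimates in earlier proofs is unnecessary: our argument also applies to operators for which that estimate is false. The known bound for iterated Bellman inequalities follows at once.

Later work has largely kept the plan of [3]. Taylor, Geer and Piekut [8] adapt it to regularized programs, and Beuchat, Georghiou and Lygeros [1] to continuous spaces and iterated constraints. Lakshminarayanan, Bhatnagar and Szepesvári [5] analyze relaxed programs, and their result gives the bound only with a larger constant. The shortest earlier argument we know is the one for constant Lyapunov functions, found in [3, Theorem 4.1] and in Desai, Farias and Moallemi [4, Section 4.2]. It extends to general Lyapunov functions through the weighted contraction estimate in [4, Section 4.3], and we take that extension as our standard of comparison.

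Several ingredients are borrowed. The idea of shifting an approximation along a Lyapunov function, and the resulting comparison point, come from [3]. Our one lemma is the familiar monotonicity and discounting property of Blackwell [2], in a weighted form (see also Wessels [10]). It is also folklore that, for a monotone map $T$, any $J$ with $W\le J\le TW$ satisfies $J\le TJ$. What we add is the use of such a band in place of the residual analysis. We know of no earlier proof of the bound along these lines.

Section 2 sets up the problem. Section 3 contains the complete proof and compares it with the earlier argument. Section 4 examines what the proof needs and whether it loses anything, and Section 5 concludes.

## 2 Discounted Control and the Approximate LP

Let $\mathcal S$ be a finite state space and $\alpha\in(0,1)$ a discount factor. Each state $x$ has a finite nonempty action set $\mathcal A_x$. Action $a\in\mathcal A_x$ costs $g_a(x)$ and leads to state $y$ with probability $p_a(x,y)$. For $J:\mathcal S\to\Re$, write

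$$(P_aJ)(x)=\sum_{y}p_a(x,y)J(y),\qquad (TJ)(x)=\min_{a\in\mathcal A_x}\big\{g_a(x)+\alpha(P_aJ)(x)\big\}.$$

The optimal cost-to-go function satisfies Bellman's equation $TJ^*=J^*$. Inequalities between functions are understood state by state.

Let $\Phi$ be a matrix whose $K$ columns are the basis functions, and let $c\ge0$ be a vector of state-relevance weights. The *approximate LP* is

$$\begin{array}{ll}\max & c'\Phi r\\ \text{s.t.} & T\Phi r\ge\Phi r.\end{array}\tag{1}$$

For a function $V>0$, define

$$(HV)(x)=\max_{a\in\mathcal A_x}(P_aV)(x),\qquad \beta_V=\max_x\frac{\alpha(HV)(x)}{V(x)}.$$

We say that $V$ is a *Lyapunov function* if $\alpha HV<V$. Since $\mathcal S$ is finite, this is the same as $\beta_V<1$. Errors are measured by

$$\|J\|_{1,c}=\sum_xc(x)|J(x)|,\qquad \|J\|_{\infty,1/V}=\max_x\frac{|J(x)|}{V(x)}.$$

## 3 The Error Bound

The idea is easiest to see with distances from $J^*$ measured in units of a Lyapunov function $V$. If $J$ is at most $\delta$ below $J^*$, then $TJ$ is at most $\beta_V\delta$ below $J^*$. So every function lying between $\beta_V\delta$ and $\delta$ below $J^*$ satisfies $TJ\ge J$. This band has width $(1-\beta_V)\delta$. An approximation with error $\epsilon$ lies in a band of width $2\epsilon$, and when the two widths agree we can slide it into the feasible band. That happens at $\delta=2\epsilon/(1-\beta_V)$.

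### 3.1 Statement and Proof

**Theorem 3.1 (de Farias and Van Roy).** *Suppose that $\tilde r$ solves (1) and that $v\in\Re^K$ satisfies $\Phi v>0$ and $\alpha H\Phi v<\Phi v$. Then*

$$\|J^*-\Phi\tilde r\|_{1,c}\le\frac{2c'\Phi v}{1-\beta_{\Phi v}}\min_r\|J^*-\Phi r\|_{\infty,1/\Phi v}.\tag{2}$$

Write $V=\Phi v$ and $\beta=\beta_V<1$. We need one preliminary fact.

**Lemma 3.1.** *If $t\ge0$ and $J_1\le J_2+tV$, then $TJ_1\le TJ_2+\beta tV$.*

**Proof:** For each state $x$ and action $a\in\mathcal A_x$,

$$\alpha(P_aJ_1)(x)\le\alpha(P_aJ_2)(x)+t\alpha(P_aV)(x)\le\alpha(P_aJ_2)(x)+\beta tV(x).$$

Add $g_a(x)$ and minimize over $a$. □

**Proof of Theorem 3.1:** Fix any $r$. Let $\epsilon=\|J^*-\Phi r\|_{\infty,1/V}$ and $\delta=2\epsilon/(1-\beta)$, so that $\delta-2\epsilon=\beta\delta$. The function $J=\Phi r+(\epsilon-\delta)V$ lies in the span of the basis functions. Adding $(\epsilon-\delta)V$ throughout $J^*-\epsilon V\le\Phi r\le J^*+\epsilon V$ gives

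$$J^*-\delta V\;\le\;J\;\le\;J^*-\beta\delta V.\tag{3}$$

By the left inequality, Lemma 3.1 and $TJ^*=J^*$, we have $TJ\ge J^*-\beta\delta V$. By the right inequality, $TJ\ge J$. Thus $J$ is feasible for (1), and the optimality of $\tilde r$ yields

$$c'(J^*-\Phi\tilde r)\le c'(J^*-J)\le\delta\,c'V.\tag{4}$$

Finally, let $t$ be the least nonnegative number with $\Phi\tilde r\le J^*+tV$. Lemma 3.1 gives $\Phi\tilde r\le T\Phi\tilde r\le J^*+\beta tV$, so $t\le\beta t$ and $t=0$. The left side of (4) is therefore $\|J^*-\Phi\tilde r\|_{1,c}$, and minimizing over $r$ gives (2). □

### 3.2 Comparison with the Residual Argument

In its shortest form, the earlier argument takes four steps to reach (4):

1. A contraction estimate gives $\|T\Phi r-J^*\|_{\infty,1/V}\le\beta\epsilon$.
2. From this, the constraint violation is bounded: $T\Phi r\ge\Phi r-(1+\beta)\epsilon V$.
3. A second estimate on $T$ controls the effect of a shift by $k\ge0$:
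$$T(\Phi r-kV)\ge T\Phi r-\beta kV.\tag{5}$$
Combined with step 2, it shows that $k=(1+\beta)\epsilon/(1-\beta)$ restores feasibility.
4. The error of the shifted point is bounded by $\epsilon+k$ in the weighted maximum norm, and this is converted to a bound in $\|\cdot\|_{1,c}$.

Our proof keeps a one-sided form of step 1 and applies it directly to the shifted point. Steps 2 and 3 disappear, because $T\Phi r$ is never formed. Step 4 needs no separate calculation, because the inequality $J\ge J^*-\delta V$ that drives the feasibility check is already the error bound.

Both arguments also need $\Phi\tilde r\le J^*$. In [3, 4] this comes from the convergence of value iteration. Here it comes from Lemma 3.1 as well.

## 4 On the Scope of the Argument

The proof is now complete. We add two observations: it requires less of $T$ than the earlier argument does, and it loses nothing in the worst case.

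### 4.1 Other Constraint Operators

Estimate (5) compares the values of $T$ at two arbitrary points on a line parallel to $V$. Our proof makes comparisons only with $J^*$, so it establishes the following more general statement.

**Theorem 4.1.** *Let $V=\Phi v>0$ and $0\le\gamma<1$. Let $F:\Re^{\mathcal S}\to\Re^{\mathcal S}$ be any map such that, for all $J$ and all $t\ge0$,*

$$\begin{aligned}J\ge J^*-tV&\implies FJ\ge J^*-\gamma tV,\\ J\le J^*+tV&\implies FJ\le J^*+\gamma tV.\end{aligned}\tag{6}$$

*If $\tilde r$ maximizes $c'\Phi r$ subject to $F\Phi r\ge\Phi r$, then*

$$\|J^*-\Phi\tilde r\|_{1,c}\le\frac{2c'V}{1-\gamma}\min_r\|J^*-\Phi r\|_{\infty,1/V}.$$

**Proof:** Repeat the proof of Theorem 3.1 with $F$ and $\gamma$ in place of $T$ and $\beta$. The two lines of (6) replace the two uses of Lemma 3.1. □

Condition (6) does not imply (5). For instance, take one state with $V=1$, $J^*=0$ and $0<\gamma<1$. Let $FJ=\gamma J$ for $J\ge1$ and $FJ=0$ otherwise. Then (6) holds, but $F(1-k)<F(1)-\gamma k$ for all $0<k<1$. So our proof does not use (5) even implicitly.

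For a more useful instance, take $F=T^M$ with $M\ge1$, which gives the iterated Bellman inequality of Wang, O'Donoghue and Boyd [9]. If $V$ is a Lyapunov function, $M$ applications of Lemma 3.1 give (6) with $\gamma=\beta_V^M$. Theorem 4.1 then yields the finite-state form of [1, Theorem 4.7].

### 4.2 A Two-State Example

The approximate LP is known to produce poor approximations on some problems; see Petrik and Zilberstein [6]. The following example shows that both edges of the band (3) can be attained by its solution.

Fix $\alpha\le\beta<1$ and $c>0$. There are two states with one action each, and both states move to state 2. Take a single basis function $V$ and costs $g$ given by

$$V=(\alpha,\ \beta)',\qquad g=\big(-\alpha(1+\beta),\ (1-\alpha)\beta\big)'.$$

Then $\beta_V=\beta$ and $J^*=(-\alpha,\beta)'$. The best approximation is $r=0$, with $\epsilon=1$, so $\delta=2/(1-\beta)$.

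The two constraints of (1) reduce to $r\le1-\delta$ and $r\le1$. Hence $\tilde r=1-\delta$, which is exactly the comparison point in the proof, and

$$J^*-\Phi\tilde r=\big(\beta\delta V(1),\ \delta V(2)\big)'.$$

No smaller shift is feasible. As $c(1)/c(2)\to0$, the ratio of the two sides of (2) tends to 1, so the factor $2/(1-\beta)$ cannot be reduced.

## 5 Closing Remarks

We have derived the error bound for approximate linear programming by matching the widths of two bands. The factor 2 comes from the band containing the best approximation, and the factor $1-\beta_V$ from the band contained in the feasible region.

The argument uses the constraint at every state when it shows that $\Phi\tilde r\le J^*$. It therefore does not directly cover programs whose constraints are softened or dropped, such as those of [4, 5]. Whether their analyses can be shortened in a similar way is a question we leave open.
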